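# The Limits of Preconditioning Layers in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioning (PC) layer replaces a weight matrix $W$ by an odd polynomial $g(W)$ with a flatter spectrum. We determine how much such layers can improve the worst-case condition number of the neural tangent kernel. The setting is square linear networks of depth $L$, with whitened data and raw singular values in $[1/\kappa,1]$. Without PC layers, this condition number is $\kappa^{2(L-1)}$.

If all layers use one polynomial of fixed degree $2k+1<\kappa$, the optimum is still exponential in $L$. We find it up to a factor $1+o(1)$ as $L\to\infty$. The limiting optimal polynomial solves Slepian's concentration problem.

With no degree bound, and for $\kappa\ge2$ and $L\ge12$, the optimum is $\Theta(L^2\kappa^2)$ when all layers use the same function and $\Theta(L\kappa^2)$ when they may differ. For fixed $\kappa$, the degree needed to reach the former order is $(1+o(1))\log L/\operatorname{artanh}(1/\kappa)$.

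## 1 Introduction

Fang et al. (2021) proved that gradient descent (GD) on a pyramidal linear network converges geometrically while the weights stay well conditioned. Their iteration bound is proportional to the product of the squared layer condition numbers. They proposed the PC layer to shrink these factors, and left the analysis of networks containing it open.

How much of this product can a PC layer remove? Flattening the spectrum is not enough, because gradients also pass through the layer. A flat $g$ suppresses the updates that change singular values and amplifies those that rotate singular vectors. We account for both effects through the condition number of the neural tangent kernel (NTK), which governs the local rate of GD (Proposition 1). Table 1 lists the results.

| Allowed layers | Optimal worst-case NTK condition number | Result |
|---|---|---|
| No preconditioning | $\kappa^{2(L-1)}$ | baseline |
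| One polynomial of degree $\le 2k+1<\kappa$ | $(1+o(1))\,\gamma_k^{-2}\lambda_k^{-2(L-1)}$ | Theorem 1 |
| One arbitrary function | $\Theta(L^2\kappa^2)$ | Theorem 2 |
| Different polynomials of degree $\le 2k+1$ | $\chi_k^{-(2+o(1))L}$ | Theorem 3(a) |
| Different arbitrary functions | $\Theta(L\kappa^2)$ | Theorem 3(b) |

Table 1: Square linear networks with whitened data. The constants $\lambda_k,\gamma_k$ come from a concentration problem and $\chi_k$ from a minimax problem. For $k\ge1$ we have $\lambda_k<\chi_k<1$. The $o(1)$ terms refer to $L\to\infty$ with $k,\kappa$ fixed. The $\Theta$ bounds have absolute constants for $\kappa\ge2$, $L\ge12$.

## 2 Related Works

We discuss three lines of work: conditioning of linear networks, layers that act on the spectrum, and extremal polynomials.

**Conditioning of linear networks.** The closest works are Fang et al. (2021) and its extension to language models by Wang et al. (2026). Their convergence theorems assume bounded weight spectra and do not differentiate through the PC layer. Zhao et al. (2024) upper bound the Gauss–Newton condition number of plain and residual linear networks, and their argument gives the baseline upper bound in Table 1. Shamir (2019) and Hu et al. (2020) prove exponential training times for plain networks from certain initializations. Our lower bounds hold for every choice of preconditioner in the stated class. We know of no earlier bounds of this kind.

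**Layers that act on the spectrum.** Other examples are spectral normalization (Miyato et al., 2018) and orthogonalization layers (Anil et al., 2019; Huang et al., 2020). Derivatives of singular-value functions are given by the Daletskii–Krein formula (see Noferini, 2017). The order-$\kappa$ sensitivity of a single polar factor is classical (Kenney & Laub, 1991). We study how these effects combine across depth.

**Extremal polynomials.** Minimax odd polynomials are used for orthogonalization by Amsel et al. (2025). Their error was determined asymptotically by Eremenko & Yuditskii (2007), where the exponent $\operatorname{artanh}(1/\kappa)$ already appears. The concentration problem is due to Slepian & Pollak (1961), and its polynomial version to Gilbert & Slepian (1977). Optimizing monotone polynomials by writing the derivative as a weighted square is also classical. Klurman (2012) uses it to find their largest slope at a point.

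## 3 Basics: NTK of a Preconditioned Network

In this section we define the quantity to be minimized, relate it to GD, and collect the estimates used later.

### 3.1 Setting

Fix $L\ge2$ and $\kappa>1$, and put $a=1/\kappa$. Let $R$ be the set of $\theta=(W_1,\dots,W_L)$ such that each $W_l\in\mathbb R^{n\times n}$ has all singular values in $[a,1]$. Unmarked norms are Frobenius norms.

For a function $g$ that is $C^1$ near $[a,1]$, define $g(U\Sigma V^T)=Ug(\Sigma)V^T$ through the SVD. Let $G_k$ be the space of odd polynomials of degree at most $2k+1$. For $g(x)=xp(x^2)\in G_k$, this definition gives the PC layer $g(W)=p(WW^T)W$. The network and loss are

$$F(\theta)=h_L(W_L)\cdots h_1(W_1),\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)-Y\|^2. \tag{1}$$

The NTK is $K(\theta)=DF(\theta)\,DF(\theta)^*$. Taking extrema over all widths $n$ and all $\theta\in R$, define

$$\Lambda=\sup\lambda_{\max}(K),\qquad \mu=\inf\lambda_{\min}(K),\qquad \mathcal C_L(h_1,\dots,h_L)=\sup\operatorname{cond}(K).$$

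A singular kernel has condition number $\infty$. We write $\mathcal C_L(g)$ when all $h_l$ equal $g$.

Block-diagonal sums of two networks show that $\mathcal C_L=\Lambda/\mu$, read as $\infty$ if $\mu=0$. Multiplying a layer by a nonzero constant does not change $\mathcal C_L$.

**Proposition 1** *Let the layers be nonzero odd polynomials. Run GD with constant stepsize $\eta$, and let $e(t)=F(\theta(t))-Y$.*

*(a) For each width there is a constant $B$, independent of $Y$ and $\theta(0)$, such that $\eta=1/(\Lambda+B\|e(0)\|)$ gives $\|e(t+1)\|\le(1-\eta\mu/4)\|e(t)\|$ while the iterates stay in $R$.*

*(b) If $1<C<\mathcal C_L$, there is $\theta(0)\in R$ with the following property. For every $\eta>0$ and $T$, some target $Y$ keeps the first $T$ iterates in $R$ and gives $\|e(T)\|\ge\big(\frac{C-1}{C+1}\big)^T\|e(0)\|>0$.*

**Proof of Proposition 1:** Both arguments are standard.

(a) Let $B/2$ bound the second derivative of $F$ on the convex set $\{\|W_l\|_2\le1\ \forall l\}$. With $e=e(t)$, Taylor's formula gives
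$$e(t+1)=(I-\eta K)e+r,\qquad \|r\|\le \tfrac B4\eta^2\langle e,Ke\rangle.$$
Since $\eta\Lambda\le1$, we have $\|(I-\eta K)e\|\le\|e\|-\eta\langle e,Ke\rangle/(2\|e\|)$. Inductively $\eta B\|e\|\le1$, and the bound follows.

(b) By continuity, choose $\theta(0)$ in the interior of $R$ with $\lambda_{\max}>C\lambda_{\min}$. One of these two eigenvalues, say $\nu$, satisfies $|1-\eta\nu|>\frac{C-1}{C+1}$. Let $E$ be a unit eigenvector for $\nu$, and set $Y=F(\theta(0))-sE$. For $t\le T$ we have $\theta(t)=\theta(0)+O(s)$ and $e(t)=s(1-\eta\nu)^tE+O(s^2)$. Take $s$ small. □

### 3.2 Derivative of a layer

Let $V_l$ be the output of layer $l$, let $D_l$ be its derivative, and write $V_{i:j}=V_i\cdots V_j$. The chain rule gives

$$\langle E,KE\rangle=\sum_{l=1}^L\|D_l^*E_l\|^2,\qquad E_l=V_{L:l+1}^T\,E\,V_{l-1:1}^T. \tag{2}$$

Extend $g$ by $g(-y)=-g(y)$, and write $g[x,y]=\frac{g(x)-g(y)}{x-y}$, with $g[x,x]=g'(x)$. We use the Daletskii–Krein formula in the following form. At $W=\operatorname{diag}(x_i)$ with $x_i>0$, the derivative $D$ of $W\mapsto g(W)$ is self-adjoint and multiplies $e_ie_j^T\pm e_je_i^T$ by $g[x_i,\pm x_j]$. Hence, in the singular bases of $W$,

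$$\sum_{i,j}\min_\pm g[x_i,\pm x_j]^2H_{ij}^2\;\le\;\|D^*H\|^2\;\le\;\sum_{i,j}\max_\pm g[x_i,\pm x_j]^2H_{ij}^2. \tag{3}$$

Suppose $0<m\le|g[x,\pm y]|\le M$ for $x,y\in[a,1]$. Then (2) and (3) give

$$\mathcal C_L(g)\le\Big(\frac Mm\Big)^2\left(\frac{\max_{[a,1]}|g|}{\min_{[a,1]}|g|}\right)^{2(L-1)}. \tag{4}$$

Part of the derivative formula follows from symmetry alone. Call a matrix map $\Phi$ *equivariant* if $\Phi(UWV)=U\Phi(W)V$ for all orthogonal $U,V$.

**Claim 3.1** *Let $\Phi$ be equivariant, with derivative $D$ at $W=\operatorname{diag}(x_i)$, $x_i>0$. Then $\Phi(W)=\operatorname{diag}(v_i)$, where $v_i=v_j$ whenever $x_i=x_j$. For $i\ne j$, the map $D^*$ multiplies $e_ie_j^T-e_je_i^T$ by $\frac{v_i+v_j}{x_i+x_j}$. If $x_i\ne x_j$, it multiplies $e_ie_j^T+e_je_i^T$ by $\frac{v_i-v_j}{x_i-x_j}$.*

**Proof of Claim 3.1:** Conjugation by diagonal sign matrices and by transpositions gives the form of $\Phi(W)$. Since $D$ commutes with the sign conjugations, it preserves the plane spanned by $e_ie_j^T,e_je_i^T$ and its orthogonal complement.

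Put $\Omega=e_ie_j^T-e_je_i^T$ and $S=e_ie_j^T+e_je_i^T$. Differentiating the equivariance relation gives
$$D[\Omega W\pm W\Omega]=\Omega\Phi(W)\pm\Phi(W)\Omega.$$
That is, $(x_i+x_j)D\Omega=(v_i+v_j)\Omega$ and $(x_j-x_i)DS=(v_j-v_i)S$. If $x_i=x_j$, then $D$ also commutes with conjugation by the transposition of $i$ and $j$, so $S$ is still an eigenvector. Thus $D=D^*$ on this plane. □

### 3.3 Two test configurations

Take positive diagonal weights and equivariant layers, and single out two coordinates, labelled 1 and 2. Let layer $l$ have outputs $(u_l,v_l)$ on them. If $E$ is supported on the entries $(1,2)$ and $(2,1)$, then so is $E_l$, with entries

$$p_l=E_{12}\prod_{j>l}u_j\prod_{j<l}v_j,\qquad p_l'=E_{21}\prod_{j>l}v_j\prod_{j<l}u_j.$$

Let $\alpha_l$ and $\beta_l$ be the multipliers of $D_l^*$ in the symmetric and skew directions. Then

$$\langle E,KE\rangle=\tfrac12\sum_l\big[(p_l+p_l')^2\alpha_l^2+(p_l-p_l')^2\beta_l^2\big]. \tag{5}$$

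**Lemma 1** *(i) If layer $l$ has inputs $(z_l,z_l)$ and outputs $(u_l,u_l)$, then $K$ has a Rayleigh quotient equal to $\prod_lu_l^2\cdot\sum_lz_l^{-2}$.*

*(ii) Suppose the inputs alternate between $(x,y)$ and $(y,x)$, with $x\neq y$, and the outputs alternate between $(u,v)$ and $(v,u)$. Then*
$$\lambda_{\min}(K)\le L|uv|^{L-1}\min_\pm\Big(\frac{u\pm v}{x\pm y}\Big)^2.$$

**Proof of Lemma 1:** For (i), take $E_{12}=-E_{21}=1$ in (5).

For (ii), passing from $p_l$ to $p_{l+1}$ replaces the factor $u_{l+1}$ by the equal factor $v_l$, and similarly for $p_l'$. So $p_l=PE_{12}$ and $p_l'=P'E_{21}$, where $P,P'$ do not depend on $l$ and $PP'=(uv)^{L-1}$. If $PP'=0$, then $K$ is singular. Otherwise take $E_{12}=1/P$ and $E_{21}=\pm1/P'$. One of the two terms in (5) then vanishes at every layer, and $\|E\|^2\ge2|uv|^{-(L-1)}$. □

For a shared function $g$, use (i), and let $y\to x$ in (ii). For all $x,z\in[a,1]$ we obtain

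$$\Lambda\ge L\,\frac{g(z)^{2L}}{z^2},\qquad \mu\le L\,g(x)^{2L-2}\min\Big\{g'(x)^2,\frac{g(x)^2}{x^2}\Big\}. \tag{6}$$

## 4 Fixed Degree: Theorem and Discussion

We now find the best shared polynomial of a given degree. Let $w(x)=1$ for even $k$ and $w(x)=1-x^2$ for odd $k$. Let $\mathcal Q_k$ be the space of even polynomials of degree at most $k$. Define

$$\lambda_k=\max_{0\ne q\in\mathcal Q_k}\frac{\int_0^awq^2}{\int_0^1wq^2}\in(0,1). \tag{7}$$

This is a symmetric eigenvalue problem of size $\lfloor k/2\rfloor+1$. For a maximizer with $\int_0^1wq^2=1$, set
$$g_*(x)=\int_0^xwq^2\in G_k,\qquad \gamma_k=g_*'(a).$$
Claim 4.1 below shows that $g_*$ is unique and $\gamma_k>0$.

**Theorem 1** *Fix $k\ge0$ and $\kappa>1$. Let $\mathcal C^*_{L,k}$ be the infimum of $\mathcal C_L(g)$ over $g\in G_k$ with $|g(a)|\le|g(1)|$.*

*(a) As $L\to\infty$,*
$$\mathcal C^*_{L,k}=(1+o(1))\,\gamma_k^{-2}\,\lambda_k^{-2(L-1)}.$$
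*The polynomial $(1-L^{-2})g_*(x)+L^{-2}x$ attains this asymptotic value.*

*(b) For every $L\ge2$,*
$$\kappa^{-2}\lambda_k^{-2L}\le\mathcal C^*_{L,k}\le e^2L^2(2k+1)^4\lambda_k^{-2(L-1)}.$$

*(c) If $\kappa>2k+1$, then $\mathcal C^*_{L,k}$ is the infimum over all of $G_k$.*

**Remark 1:** Put $s_k=\max_{q}q(0)^2/\int_0^1wq^2$, over $0\neq q\in\mathcal Q_k$. Claim 4.1 gives $\kappa\lambda_k\le s_k$. Testing (7) with the maximizer for $s_k$ shows that $\kappa\lambda_k\to s_k$ as $\kappa\to\infty$. So the layer divides the per-layer factor $\kappa$ by at most $s_k$. For degrees $3,5,7,9$, these limits are
$$\tfrac32,\qquad\tfrac94,\qquad\tfrac{45}{16},\qquad\tfrac{225}{64}.$$
In degree 3, $g_*$ is the Newton–Schulz polynomial $(3x-x^3)/2$.

**Remark 2:** The four polynomials $g_1,\dots,g_4$ in Eq. (13) of Fang et al. (2021) have slopes at zero within 8% of these limits. However, each has a critical point in $(1/2,1)$. All four derivatives are positive at $1/2$, while $g_1'(1)$, $g_2'(1)$, $g_3'(1/\sqrt2)$ and $g_4'(1)$ are negative. By (6), all four have $\mathcal C_L=\infty$ for $\kappa\ge2$. By Proposition 1(b), constant-stepsize GD through them has no uniform geometric rate on $R$.

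**Spectral normalization:** The implemented layer is $g(W/\|W\|_2)$, whereas (1) treats the normalizer as a constant. Our upper bounds concern (1) only. The lower bounds of Theorems 1 and 2(c) hold for both layers.

To see this, use diagonal weights with entries $(x,y,z,z,1,a)$, where $x,y,z<1$ and the first two entries alternate. The normalized layer is equivariant and differentiable there, so Lemma 1 gives the same ratio as (6). The test matrices are off-diagonal, so learnable scalar gains do not affect them either.

### 4.1 Proof of Theorem 1

The proof rests on three claims. Let
$$\mathcal M=\{g\in G_k:\ g(1)=1,\ g(a)\ge0,\ g'\ge0\text{ on }[a,1]\}.$$
This set is compact, since it is closed and its members are bounded by 1 on $[a,1]$.

**Claim 4.1** *(Extremal polynomial) The polynomial $g_*$ is the unique maximizer of $g(a)$ on $\mathcal M$. Moreover, $0<\gamma_k\le\lambda_k/a\le g_*'(0)$ and $g_*'(1)\le1$.*

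**Claim 4.2** *(Largest eigenvalue) For $g=(1-L^{-2})g_*+L^{-2}x$, we have $\Lambda\le(1+o(1))L$.*

**Claim 4.3** *(Smallest eigenvalue) For the same $g$, we have $\mu\ge(1-o(1))L\gamma_k^2\,g(a)^{2(L-1)}$.*

**Proof of Theorem 1:** Suppose $\mathcal C_L(g)<\infty$. By (6), neither $g$ nor $g'$ vanishes on $[a,1]$. If also $|g(a)|\le|g(1)|$, then after rescaling $g\in\mathcal M$, so $g(a)\le\lambda_k$. Taking $z=1$ and $x=a$ in (6) gives

$$\mathcal C_L(g)\ge\kappa^{-2}g(a)^{-2L},\qquad \mathcal C_L(g)\ge g'(a)^{-2}g(a)^{-2(L-1)}. \tag{8}$$

(a) Take any sequence $g^{(L)}\in\mathcal M$, and any subsequence converging to some $g$. If $g\ne g_*$, then $g(a)<\lambda_k$, and (8) shows that $\lambda_k^{2(L-1)}\mathcal C_L(g^{(L)})\to\infty$. If $g=g_*$, then (8) shows that the lower limit of this quantity is at least $\gamma_k^{-2}$. By compactness, this proves the lower bound. Claims 4.2 and 4.3 give the upper bound, because their polynomial has $g(a)=\lambda_k+O(L^{-2})$.

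(b) The lower bound follows from (8). For the upper bound, take $g=(1-1/L)g_*+x/L$. On $[-1,1]$ we have $|g|\le1$ and $g'\ge1/L$, and Markov's inequality gives $g'\le(2k+1)^2$. Now apply (4) with $g(a)\ge(1-1/L)\lambda_k$.

(c) Suppose $\mathcal C_L(g)<\infty$ and $|g(a)|>|g(1)|$. Then $|g|$ decreases on $[a,1]$, so its maximum over $[0,1]$ is attained in $[0,a]$.

Schur's inequality states that $\max|p|\le d\max|\sqrt{1-y^2}\,p(y)|$ on $[-1,1]$ when $\deg p<d$ (Borwein & Erdélyi, 1995). Apply it to $p(y)=g(x)/x$ with $x=\sqrt{1-y^2}$. This gives $|g(x)|\le(2k+1)x\max_{[0,1]}|g|$, which is a contradiction when $(2k+1)a<1$. □

### 4.2 Proofs of the claims

**Proof of Claim 4.1:** The maximizers in (7), together with 0, form the linear space of $q\in\mathcal Q_k$ such that

$$(1-\lambda_k)\int_0^awq\tilde q=\lambda_k\int_a^1wq\tilde q\qquad\text{for all }\tilde q\in\mathcal Q_k. \tag{9}$$

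If a maximizer vanished at $a$, then $\tilde q=q/(x^2-a^2)$ would give the two sides opposite signs. So this space is one-dimensional, and $\gamma_k>0$.

For $g\in\mathcal M$, the derivative $g'$ is a polynomial of degree at most $k$ in $t=x^2$, and it is nonnegative on $[a^2,1]$. By the Markov–Lukács theorem (Szegő, 1975, §1.21), it equals
$$A^2+(t-a^2)(1-t)B^2\quad(k\text{ even}),\qquad (1-t)A^2+(t-a^2)B^2\quad(k\text{ odd}),$$
where $A,B$ are real polynomials and every term has degree at most $k$ in $t$. Thus $g'=wq^2+r$, with $q\in\mathcal Q_k$, $r\le0$ on $[0,a]$ and $r\ge0$ on $[a,1]$. Therefore

$$\lambda_k-g(a)=\Big(\lambda_k\int_0^1wq^2-\int_0^awq^2\Big)+\lambda_k\int_a^1r-(1-\lambda_k)\int_0^ar\ \ge 0.$$

Equality forces $r=0$ and $q$ to be a maximizer, so $g=g_*$.

Next write the maximizer as $q(x)=A(x^2)$. Suppose $A$ had a root with real part less than $a^2$. Reflect this root, together with its conjugate, across the line $\operatorname{Re}t=a^2$. This increases $|A|$ on $[0,a^2)$ and decreases it on $(a^2,1]$, contradicting maximality. Hence $|A|$ is nonincreasing on $[0,a^2]$, and $g_*$ is concave on $[0,a]$. It follows that $\gamma_k\le\lambda_k/a\le g_*'(0)$.

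For odd $k$ we have $g_*'(1)=0$. For even $k$, take $\tilde q=xq'$ in (9) and integrate by parts. The result is $\lambda_kq(1)^2=aq(a)^2$, so $g_*'(1)=a\gamma_k/\lambda_k\le1$. □

In the next two proofs we may assume that every $W_l$ is symmetric positive definite. Indeed, replacing $W_l$ by $O_l^TW_lO_{l-1}$, with $O_l$ orthogonal, preserves the spectrum of $K$. The $O_l$ can be chosen successively by polar decomposition. Then $0\prec V_l\preceq I$ and
$$E_l=V_{l+1}\cdots V_L\,E\,V_1\cdots V_{l-1}.$$
We take $\|E\|=1$, fix a small $\delta>0$, and let $L$ be large. Constants may depend on $k,\kappa,\delta$, but not on $L$, the width or the weights.

**Proof of Claim 4.2:** We have $0\le g_*[1,1]\le1$ and $g_*[1,-1]=1$. So $g[x,\pm y]^2\le1+\delta$ when $x$ and $y$ both lie in a fixed neighborhood of 1. Outside that neighborhood, $1-g^2$ is bounded away from zero. Hence, for all $x,y\in[a,1]$,
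$$g[x,\pm y]^2\le1+\delta+C(1-g(x)^2)+C(1-g(y)^2).$$
By (2) and (3),
$$\langle E,KE\rangle\le(1+\delta)L+C\sum_l\|(I-V_l^2)^{1/2}E_l\|^2+C\sum_l\|E_l(I-V_l^2)^{1/2}\|^2.$$
The $l$-th term of the first sum is at most $\|V_{l+1}\cdots V_LE\|^2-\|V_l\cdots V_LE\|^2$. These bounds telescope to at most 1. The second sum is handled in the same way. Thus $\Lambda\le(1+\delta)L+2C$. □

**Proof of Claim 4.3:** The derivative $g'$ can be as small as $L^{-2}$, and the layers need not commute. We show that enough of the backpropagated residual passes through singular values near $a$, where $g'$ is close to $\gamma_k$.

*Step 1: normalization.* Put $U_l=V_l/g(a)\succeq I$, and
$$A_l=U_{l+1}\cdots U_L,\qquad B_l=U_1\cdots U_{l-1},\qquad H_l=A_lEB_l.$$
We must show that $Q=\sum_l\|D_l^*H_l\|^2$ is at least $(1-o(1))L\gamma_k^2$. We may assume $Q\le L\gamma_k^2$.

The polynomial $g_*$ is strictly increasing on $[-1,1]$, and $g_*[a,\pm a]\ge\gamma_k$ by Claim 4.1. So there are constants $b\in(a,1)$, $c>0$ and $J>1$ such that

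- $g[x,\pm y]\ge\gamma_k-\delta$ for $x,y\in[a,b]$;
- $g[x,\pm y]\ge c$ for $x\in[a,b]$ and $y\in[a,1]$;
- $g(b)/g(a)\ge J$.

Also $g[x,\pm y]\ge L^{-2}$ for all $x,y\in[a,1]$. Let $\Pi_l$ be the spectral projector of $W_l$ on $[a,b]$, and let $\Pi_l^\perp=I-\Pi_l$. By (3),

$$Q\ge(\gamma_k-\delta)^2\sum_l\|\Pi_lH_l\Pi_l\|^2,\qquad\sum_l\|\Pi_lH_l\|^2=O(L),\qquad\|H_1\|^2=O(L^5). \tag{10}$$

*Step 2: few layers expand the residual.* Let $S_l=A_lE$, so that $S_{l-1}=U_lS_l$. Call $l$ *bad* if $\|\Pi_l^\perp S_l\|>\|\Pi_lS_l\|$. We always have $\|S_{l-1}\|\ge\|S_l\|$, and at a bad index $\|S_{l-1}\|^2\ge\frac{1+J^2}2\|S_l\|^2$.

Since $S_L=E$ and $S_1=H_1$, (10) allows only $O(\log L)$ bad indices. At every other index,

$$\|\Pi_l^\perp S_l\|\le\|\Pi_lS_l\|\le\|\Pi_lH_l\|, \tag{11}$$

where the last step uses $\sigma_{\min}(B_l)\ge1$.

*Step 3: a dual sequence.* Let $\tilde S_l=A_l^{-T}E$ and $Z_l=\tilde S_lB_l^{-T}$. Then $\|Z_l\|\le1$. From $\tilde S_{l-1}=U_l^{-1}\tilde S_l$ we get
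$$(1-J^{-2})\|\Pi_l^\perp\tilde S_l\|^2\le\|\tilde S_l\|^2-\|\tilde S_{l-1}\|^2.$$
The same telescoping applies on the right to $EB_l^{-T}$, and $\|Z_l\Pi_l^\perp\|\le\|EB_l^{-T}\Pi_l^\perp\|$. Hence

$$\sum_l\|\Pi_l^\perp\tilde S_l\|^2+\sum_l\|Z_l\Pi_l^\perp\|^2=O(1). \tag{12}$$

*Step 4: pairing.* We have
$$1=\langle S_l,\tilde S_l\rangle=\langle\Pi_lH_l,Z_l\rangle+\langle\Pi_l^\perp S_l,\Pi_l^\perp\tilde S_l\rangle.$$
If $l$ is not bad, (11) therefore gives
$$1\le\|\Pi_lH_l\Pi_l\|+\|\Pi_lH_l\|\big(\|Z_l\Pi_l^\perp\|+\|\Pi_l^\perp\tilde S_l\|\big).$$
Sum over these indices, and apply Cauchy–Schwarz with (10) and (12):
$$L-O(\log L)\le\Big(L\sum_l\|\Pi_lH_l\Pi_l\|^2\Big)^{1/2}+O(\sqrt L).$$
Thus $Q\ge(\gamma_k-\delta)^2(L-O(\sqrt L))$. Since $\delta$ is arbitrary, the claim follows. □

## 5 Unrestricted Degree: Theorem and Discussion

Raising the degree removes the exponential dependence on depth. In this section we show that a quadratic dependence remains for every shared equivariant layer.

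**Theorem 2** *Let $L\ge3$ and $\kappa>1$.*

*(a) Let every layer use the same equivariant map $\Phi$. Suppose $\Phi$ is differentiable at a positive diagonal matrix $W$ whose diagonal contains two values $x=\kappa y$ and $y$, each at least three times. Then there are $W_1,\dots,W_L$, each obtained by permuting the diagonal of $W$, with*
$$\operatorname{cond}(K)\ge\tfrac1{54}(L-1)^2(\kappa-1)^2.$$
*In particular, this is a lower bound on $\mathcal C_L(g)$ for every $g$.*

*(b) The function $g(x)=x+(L-1)(1-a)$ satisfies*
$$\mathcal C_L(g)\le e^2\big(1+(L-1)(\kappa-1)\big)^2.$$

*(c) Fix $\kappa$ and $\delta\in(0,1)$, put $\tau=\operatorname{artanh}(1/\kappa)$, and let $L\to\infty$.*

- *If $2k\ge(1+\delta)\tau^{-1}\log L$, some $g\in G_k$ has $\mathcal C_L(g)\le(e^2+o(1))L^2(\kappa-1)^2$.*
- *If $2k\le(1-\delta)\tau^{-1}\log L$, every $g\in G_k$ has $\mathcal C_L(g)\ge\exp(L^{\delta-o(1)})$.*

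**Remark 3:** Part (a) covers orthogonalization layers and rules that select a polynomial from the singular values, at their points of differentiability. It also covers spectral normalization: include one more diagonal entry, slightly larger than $x$.

**Remark 4:** Equivariance cannot be dropped. The residual map $W\mapsto I+W/L$ (cf. Hardt & Ma, 2017) is not equivariant. By (2), its condition number on $R$ is at most $\big(\frac{L+1}{L-1}\big)^{2(L-1)}\le e^4$.

### 5.1 Proof of Theorem 2

We use the elementary bound

$$\rho^r(1-\rho)^2\le\frac4{(r+2)^2}\qquad(0\le\rho\le1,\ r\ge0). \tag{13}$$

(a) Let $u,v$ be the outputs corresponding to $x,y$. On coordinates 1 and 2, alternate $(x,y)$ and $(y,x)$. If $uv=0$ or $|u|=|v|$, then $K$ is singular by Lemma 1(ii). Otherwise rescale $\Phi$ so that $\{|u|,|v|\}=\{1,\rho\}$ with $0<\rho<1$. The lemma gives
$$\lambda_{\min}(K)\le L\rho^{L-1}\frac{(1-\rho)^2}{(x-y)^2}.$$

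Let $j=\lceil L/6\rceil$. On coordinates 3 and 4, use $(y,y)$ in every layer if $|v|=1$. If $|v|=\rho$, use $(y,y)$ in $j$ layers and $(x,x)$ in the others. In both cases Lemma 1(i) gives $\lambda_{\max}(K)\ge j\rho^{2j}/y^2$.

Put $r=L-1-2j$. Then $r\ge0$ and $r+2\ge2(L-1)/3$. By (13),
$$\operatorname{cond}(K)\ge\frac jL\cdot\frac{(\kappa-1)^2}{\rho^r(1-\rho)^2}\ge\frac{(L-1)^2(\kappa-1)^2}{54}.$$

(b) Put $c=(L-1)(1-a)$. Then $1\le g[x,\pm y]\le1+c/a$ and $g(1)/g(a)\le1+\frac1{L-1}$. Apply (4).

(c) Let $\xi(t)=(1+a^2-2t^2)/(1-a^2)$. It maps $[a,1]$ onto $[-1,1]$ and $[0,a]$ onto $[1,\cosh2\tau]$. Let $T_k$ be the Chebyshev polynomial of the first kind.

For the upper bound, put $f(x)=\int_0^xT_k(\xi(t))\,dt\in G_k$. Then $|f'|\le1$ on $[a,1]$. The integrand is positive on $[0,a]$, and its values near $t=0$ give
$$f(a)\ge e^{(2\tau-o(1))k}\ge L^{1+\delta-o(1)}.$$
Take $g=x+cf/f(a)$. Then $g(a)=a+c$, and $g'=1+o(1)$ uniformly on $[a,1]$. Now apply (4) with $m=1-o(1)$, $M=(1+o(1))c/a$ and $g(1)/g(a)\le1+\frac{1+o(1)}{L-1}$.

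For the lower bound, we may assume by (6) that $g$ is positive on $[a,1]$, with maximum 1 and minimum $\rho$. Markov's inequality, applied to $g-(1+\rho)/2$, gives
$$|g'|\le(2k+1)^2\,\frac{1-\rho}{1-a}\qquad\text{on }[a,1].$$
A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $T_k$ on $[1,\infty)$. Since $g'$ has degree at most $k$ in $\xi$, the bound above extends to $[0,a]$ with an extra factor $e^{2k\tau}$. From $\rho\le g(a)=\int_0^ag'$ we get
$$\frac{1-\rho}{\rho}\ge\frac{(\kappa-1)e^{-2k\tau}}{(2k+1)^2}\ge L^{-1+\delta-o(1)}.$$
Finally, (6) gives $\mathcal C_L(g)\ge\kappa^{-2}\rho^{-2L}$. □

## 6 Layer-Dependent Preconditioners: Theorem and Discussion

The previous lower bounds assume that all layers use the same map. Both can be beaten by leaving one layer unpreconditioned. We now show that this design gives the optimal exponential rate at fixed degree and the optimal order at unrestricted degree. Define
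$$\chi_k=\max_{0\ne g\in G_k}\frac{\min_{[a,1]}|g|}{\max_{[a,1]}|g|}.$$

**Theorem 3** *(a) For $k\ge1$ and $\kappa>1$ we have $\lambda_k<\chi_k<1$. For all $L\ge2$,*
$$\kappa^{-2}\chi_k^{-2L}\le\inf_{h_1,\dots,h_L\in G_k}\mathcal C_L(h_1,\dots,h_L)\le C_{k,\kappa}\,L\,\chi_k^{-2L},$$
*where $C_{k,\kappa}$ does not depend on $L$.*

*(b) For $\kappa\ge2$ and $L\ge12$,*
$$10^{-4}L\kappa^2\le\inf_{h_1,\dots,h_L\in C^1}\mathcal C_L(h_1,\dots,h_L)\le L\kappa^2.$$

**Remark 5:** When $k\ge1$ and $\kappa>2k+1$, Theorems 1 and 3(a) show that sharing one polynomial costs a factor $(\chi_k/\lambda_k)^{(2+o(1))L}$. A shared polynomial must be monotone on $[a,1]$. One identity layer removes this constraint from all the others.

### 6.1 Proof of Theorem 3

(a) Maximizing the ratio is equivalent, after scaling, to best uniform approximation of the constant 1 by $G_k$ on $[a,1]$. The error is $(1-\chi_k)/(1+\chi_k)>0$. Since $G_k$ is a Haar space of dimension $k+1$ on this interval, the optimal error alternates at $k+2\ge3$ points. So no maximizer is monotone. The polynomial $g_*$ is monotone with ratio $\lambda_k$, hence $\lambda_k<\chi_k$.

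For the lower bound, apply Lemma 1(i) twice, with $z_l$ first maximizing and then minimizing $|h_l|$. Each time, $L\le\sum_lz_l^{-2}\le L\kappa^2$.

For the upper bound, take $h_1(x)=x$. Let all other layers use a maximizer, scaled so that its largest absolute value on $[a,1]$ is 1. The first term of (2) gives $\mu\ge\chi_k^{2(L-1)}$, and (3) gives $\Lambda=O(L)$.

(b) For the upper bound, take $h_1(x)=x$ and $h_l\equiv1$ for $l\ge2$. Then (2) and (3) give $\mu\ge1$ and $\Lambda\le1+(L-1)\kappa^2$.

For the lower bound, Lemma 1(i) lets us assume that no $h_l$ vanishes on $[a,1]$. Rescale so that $h_l>0$ and $\max_{[3/4,1]}h_l=1$, attained at $x_l\in[3/4,1]$. Let $\rho$ be the smaller of 1 and a median of the numbers $h_l(a)$.

*Step 1: a large eigenvalue.* Let $j=\lceil L/8\rceil$. In Lemma 1(i), take $z_l=a$ in $j$ layers with $h_l(a)\ge\rho$, and $z_l=x_l$ elsewhere. This gives

$$\Lambda\ge j\kappa^2\rho^{2j}. \tag{14}$$

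*Step 2: choice of weights.* Split the layers into three groups:

- $I_1$: layers with $h_l(y_l)=\rho$ for some $y_l\in[a,5/8]$;
- $I_2$: layers with $h_l<\rho$ throughout $[a,5/8]$;
- $I_3$: the remaining layers.

If $\rho<1$, then $|I_1|+|I_2|\ge L/2$. So, with $H=\rho^{|I_2|}$, we always have $\rho^{|I_1|}H^2\le\rho^{L/2}$.

Consider $\psi(z)=\prod_{l\notin I_1}h_l(z_l)$ on the cube where $z_l\in[1/2,5/8]$ for $l\in I_2$ and $z_l\in[3/4,7/8]$ for $l\in I_3$. An empty product equals 1. On this cube $0<\psi\le H$.

Let $z^0$ be the center of the cube. The function $\psi(z)-16H\|z-z^0\|$ is positive at $z^0$ and nonpositive on the boundary. It therefore has an interior maximizer $z$, and there $\|\nabla\psi(z)\|\le16H$. Fix this $z$.

Use width two. For $l\notin I_1$, set $W_l=z_lI$. Along $I_1$, alternate $\operatorname{diag}(x_l,y_l)$ and $\operatorname{diag}(y_l,x_l)$. The outputs along $I_1$ then alternate between $(1,\rho)$ and $(\rho,1)$.

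*Step 3: a small eigenvalue.* Suppose $I_1\ne\emptyset$. As in Lemma 1(ii), choose $E$ so that $p_l=p_l'=\psi$ for all $l\in I_1$. Then $\|E\|^2\ge2\rho^{1-|I_1|}$.

For $l\in I_1$ we have $x_l-y_l\ge1/8$, so this layer contributes at most $128H^2(1-\rho)^2$ to (5).

For $l\notin I_1$, comparison with a nearest layer of $I_1$ shows that $(p_l,p_l')$ is $\psi/h_l(z_l)$ times $(1,\rho)$ or $(\rho,1)$. The multipliers are $\alpha_l=h_l'(z_l)$ and $\beta_l=h_l(z_l)/z_l$. Since $z_l\ge1/2$, this layer contributes at most $2(\partial_l\psi)^2+2H^2(1-\rho)^2$.

Summing and dividing by $\|E\|^2$ gives

$$\mu\le64\,\rho^{L/2-1}\big(L(1-\rho)^2+4\big). \tag{15}$$

If $I_1=\emptyset$, take $E_{12}=E_{21}=1$. Then $\mu\le\|\nabla\psi\|^2\le256H^2$, so (15) holds as well.

*Step 4: combining the bounds.* Put $r=L/2-1-2j\ge(L-11)/4>0$. By (13), $\rho^rL(1-\rho)^2\le64L/(L-3)^2<10$. Thus (14) and (15) give
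$$\frac\Lambda\mu\ge\frac{j\kappa^2}{64\cdot14}\ge10^{-4}L\kappa^2.\qquad\square$$

## 7 Conclusion

In square linear networks, a PC layer of fixed degree can lower the base of the exponential in the worst-case NTK condition number, but cannot remove it. For fixed $\kappa$, degree logarithmic in the depth removes it, and higher degree improves a shared layer by at most a constant factor.

These are worst-case statements over the region $R$. As in Fang et al. (2021), the resulting convergence guarantees hold while the iterates remain there. We have not addressed random initialization, nonlinear activations or adaptive optimizers. We also leave open whether the condition $|g(a)|\le|g(1)|$ in Theorem 1 can be dropped when $\kappa\le2k+1$.
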